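\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{A sharp threshold for approximately popular branchings in vertex-weighted digraphs with partial order preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each vertex of a directed graph has a voting weight and a strict partial order on its incoming edges.
A branching is $\lambda$-popular if no other branching defeats it by a ratio of weighted votes larger than $\lambda$.
Natsui and Takazawa gave an algorithm for $\lambda=1$ when the preferences are total preorders and all vertices $s,t,u$ satisfy $w(s)+w(t)>w(u)$.
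They asked about extensions to general weights, to partial orders, and to the unpopularity factor.
We determine how far these extensions can be combined.
Fix a rational $\lambda\ge1$ and a set of allowed positive integer weights.
If the set contains $\alpha,\beta,\gamma$, not necessarily distinct, with $\alpha+\beta\le\lambda\gamma$ and $\gamma\le\lambda\beta$, then it is NP-hard to distinguish instances with a $\lambda$-popular branching from instances with no Pareto optimal branching, even when all in-degrees are at most three.
Otherwise, a $\lambda$-popular branching can be found in polynomial time whenever one exists.
For partial orders and the weight assumption of Natsui and Takazawa, the problem thus changes from polynomial to NP-complete at $\lambda=(1+\sqrt{17})/4\approx1.28$.
The threshold is $2$ for equal weights, and with unrestricted weights the problem is NP-complete for every $\lambda>1$.
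\end{abstract}

\section{Introduction}
\label{SECintro}
A solution is \emph{popular} if it does not lose a vote against any other solution.
The notion is due to G\"ardenfors \cite{gardenfors}.
For matchings with one-sided preferences, Abraham et al.\ \cite{abraham} showed how to find a popular solution efficiently, and Mestre \cite{mestre} did the same for weighted voters.
Since a popular solution may not exist, McCutchen \cite{mccutchen} proposed minimizing the \emph{unpopularity factor}, the worst ratio by which a solution loses a vote.
He proved that this is NP-hard for matchings.

Kavitha, Kir\'aly, Matuschke, Schlotter, and Schmidt-Kraepelin \cite{kavitha} studied popularity for branchings, where the voters are the vertices of a directed graph and compare their incoming edges.
In liquid democracy, such a branching describes who delegates to whom.
They gave an $O(mn^2)$-time algorithm for finding a popular branching under partial orders, where $n$ and $m$ are the numbers of vertices and edges.
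For strict rankings, they showed that unpopularity factor $\lfloor\log_2 n\rfloor$ can always be achieved, and that this is tight.
They also proved that minimizing the additive counterpart of the factor, the \emph{unpopularity margin}, is NP-hard under partial orders.
Popularity was later treated for arborescences and matroids by Kavitha, Makino, Schlotter, and Yokoi \cite{kmsy}.

Natsui and Takazawa \cite{nt} gave each vertex $v$ a positive integer weight $w(v)$.
Their algorithm finds a popular branching in $O(mn^2)$ time if the preferences are total preorders and
\begin{align}
\label{EQnt}
w(s)+w(t)>w(u)\qquad\text{for all vertices } s,t,u.
\end{align}
We allow $s,t,u$ to coincide, so \eqref{EQnt} says that the largest weight is less than twice the smallest.
As future work, they listed weights violating \eqref{EQnt}, partial orders, and the unpopularity factor.
Iwamasa, Kobayashi, Mahara, and Takazawa \cite{ikmt} have since obtained a polynomial-time algorithm for popularity with arbitrary weights, in a matroid model with totally ordered preferences.
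On the negative side, Kavitha, Matuschke, and Schmidt-Kraepelin \cite{kms} proved that the existence of a Pareto optimal \emph{matching} is NP-complete under partial orders.
We know of no earlier hardness result for Pareto optimality or the unpopularity factor of branchings.

In this paper, we find the exact limit of these extensions for partial order preferences.
Call a branching \emph{$\lambda$-popular} if its weighted unpopularity factor is at most $\lambda$.
The complexity of finding one is governed by the following variant of \eqref{EQnt}:
\begin{align}
\label{EQnew}
w(s)+w(t)>\lambda w(u)\qquad\text{for all vertices } s,t,u \text{ with } w(u)\le\lambda w(t).
\end{align}
Our main contribution is a lower bound.
Any three weight values violating \eqref{EQnew} suffice to make the problem NP-complete.
With these values, it is even NP-hard to distinguish whether the least unpopularity factor is at most $\lambda$ or infinite.
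We complement this with a polynomial-time algorithm for all instances satisfying \eqref{EQnew}.

Two consequences concern the results mentioned above.
First, under \eqref{EQnt}, the $O(mn^2)$ bound of \cite{nt} extends to partial orders and every $\lambda<(1+\sqrt{17})/4$, while every larger rational $\lambda$ gives an NP-complete problem.
Second, \eqref{EQnew} always holds for $\lambda=1$, so popularity itself needs no weight assumption even under partial orders.
This is special to $\lambda=1$: for every rational $\lambda>1$, the problem with partial orders is NP-complete even if all vertices but one have the same weight.

Several ingredients come from earlier work.
Certificates with one set for each vertex, safe edges, and the largest sets reachable by safe edges are from \cite{kavitha,nt}.
Those certificates have two layers, and we define the sets recursively to allow any number of layers.
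Our improving paths play the role of the promotion paths of \cite{mestre}.
The reduction selects one literal from each clause by a path, as in the proof for paths with forbidden pairs \cite{gmo} and its adaptation to arborescences \cite{chou}.
The three-element partial order in our gadgets is the one used in \cite{kms} to show that a Pareto optimal matching may not exist.

Section \ref{SECdef} defines the problem and states the classification.
Section \ref{SECprop} characterizes $\lambda$-popular branchings and explains the role of \eqref{EQnew}.
The lower bound is proved in Section \ref{SEChard}, and the algorithm is given in Section \ref{SECalg}.

\section{Definition of approximately popular branchings}
\label{SECdef}
Let $G=(V_G,E_G)$ be a directed graph without loops or parallel edges.
Each vertex $v$ has a positive integer weight $w(v)$ and a strict partial order $\succ_v$ on the edges entering it.
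If $e\succ_v f$, then $e$ \emph{dominates} $f$.
If neither edge dominates the other, then $v$ is indifferent between them.
Total preorders correspond to the case where indifference is transitive.
We write $w_{\min}$ and $w_{\max}$ for the smallest and largest weights.

Following \cite{kavitha,nt}, we obtain $D=(V,E)$ from $G$ by adding a root $r$ and a \emph{root edge} $(r,v)$ for each $v\in V_G$.
The root edge is dominated by every other edge entering $v$.
Branchings in $G$ correspond to spanning $r$-arborescences in $D$, which we simply call \emph{arborescences}.
Put $n=|V_G|$ and $m=|E|$.

Let $A(v)$ be the edge of an arborescence $A$ entering $v$.
For two arborescences $A$ and $B$, define
\begin{align*}
\phi(A,B)=\sum_{v\colon A(v)\succ_v B(v)}w(v).
\end{align*}
For $\lambda\ge1$, we say that $A$ is \emph{$\lambda$-popular} if $\phi(B,A)\le\lambda\,\phi(A,B)$ for every $B$.
Thus $1$-popular means popular.
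We say that $A$ is \emph{Pareto optimal} if no $B$ satisfies $\phi(B,A)>0=\phi(A,B)$.
This is the definition used in \cite{kms}, and it holds exactly when $A$ is $\lambda$-popular for some finite $\lambda$.

The \emph{$\lambda$-popular branching problem} asks whether a $\lambda$-popular arborescence exists.
A triple $(\alpha,\beta,\gamma)$ of positive numbers, not necessarily distinct, is \emph{$\lambda$-critical} if
\begin{align}
\label{EQcritical}
\alpha+\beta\le\lambda\gamma\qquad\text{and}\qquad\gamma\le\lambda\beta.
\end{align}
Condition \eqref{EQnew} says that no triple of vertex weights is $\lambda$-critical.

\begin{theorem}
\label{THMmain}
Fix a rational $\lambda\ge1$ and a set $\Omega$ of positive integers.
The $\lambda$-popular branching problem with partial order preferences and weights in $\Omega$ is NP-complete if some triple in $\Omega^3$ is $\lambda$-critical, and is solvable in polynomial time otherwise.
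\end{theorem}

The two parts are proved in stronger forms as Theorems \ref{THMhard} and \ref{THMalg}.
For $\rho\ge1$, let
\begin{align*}
\lambda^*(\rho)=\max\left\{\frac{2}{\rho},\ \frac{1+\sqrt{1+4\rho^2}}{2\rho}\right\}.
\end{align*}

\begin{cor}
\label{CORratio}
Fix a rational $\lambda\ge1$, and consider the $\lambda$-popular branching problem with partial order preferences.
\begin{enumerate}
\item[(i)] Let $\rho\ge1$ be rational. On instances with $w_{\max}\le\rho\, w_{\min}$, the problem is polynomial if $\lambda<\lambda^*(\rho)$ and NP-complete if $\lambda\ge\lambda^*(\rho)$. For equal weights, the threshold is $\lambda^*(1)=2$.
\item[(ii)] On instances satisfying \eqref{EQnt}, it is polynomial if $\lambda<(1+\sqrt{17})/4$ and NP-complete otherwise.
\item[(iii)] If $\lambda>1$, it is NP-complete even when all vertices but one have the same weight.
\end{enumerate}
\end{cor}
\begin{proof}
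The inequality $\lambda\ge\lambda^*(\rho)$ is equivalent to $\lambda\rho\ge2$ and $(\lambda-1/\lambda)\rho\ge1$.
Scale the weights into $[1,\rho]$.
A $\lambda$-critical triple then gives
\begin{align*}
2\le\alpha+\beta\le\lambda\rho\qquad\text{and}\qquad 1\le\alpha\le\lambda\gamma-\beta\le(\lambda-1/\lambda)\rho.
\end{align*}
Conversely, if $\lambda\ge\lambda^*(\rho)$, then $(1,\max\{1,\rho/\lambda\},\rho)$ is $\lambda$-critical and can be scaled to integers.
This proves (i).
Statement (ii) follows because $\lambda^*$ is continuous and decreasing, and $\lambda^*(2)=(1+\sqrt{17})/4$ is irrational.
For (iii), apply Theorem \ref{THMhard} to $(1,\beta,\beta)$ with an integer $\beta\ge1/(\lambda-1)$.
\end{proof}

For example, the weights $7,9,12$ satisfy \eqref{EQnt} and make the problem NP-complete for $\lambda=4/3$.
The instances in (iii) satisfy the inequality in \eqref{EQnt} for all \emph{distinct} $s,t,u$, so allowing the vertices to coincide is essential in (ii).

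\section{Properties of approximately popular branchings}
\label{SECprop}
\subsection{Characterizing $\lambda$-popular arborescences}
\label{SECchar}
No assumption on the weights is made in this subsection.
Fix an arborescence $A$.
For $v\in V_G$, let $Y_v$ be the smallest subset of $V$ that contains $v$ and has the following properties.
\begin{enumerate}
\item[(Y1)] The tail of every edge dominating $A(v)$ is in $Y_v$.
\item[(Y2)] If $x\in Y_v\setminus\{v,r\}$ and an edge $(p,x)$ is not dominated by $A(x)$, then $p\in Y_v$.
\end{enumerate}
Note that (Y2) applies to the edge $A(x)$ itself.
A simple directed path ending at $v$ is \emph{improving} if its last edge dominates $A(v)$ and none of its other edges $(p,x)$ is dominated by $A(x)$.
A vertex $x\ne v$ belongs to $Y_v$ if and only if there is an improving path from $x$ to $v$, and every such path lies in $Y_v$.
The \emph{load} of $x\in V_G$ is
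\begin{align*}
L(x)=\sum_{v\ne x\colon x\in Y_v}w(v).
\end{align*}

\begin{lemma}
\label{LEMpareto}
If $A$ is Pareto optimal, then the following hold for every $v\in V_G$.
\begin{enumerate}
\item[(i)] $r\notin Y_v$.
\item[(ii)] For each $x\in Y_v$, there is a path in $A$ from $v$ to $x$, and it lies in $Y_v$.
\item[(iii)] If $x\in Y_v\setminus\{v\}$, then $Y_x\subseteq Y_v\setminus\{v\}$.
\item[(iv)] If $Y_u\cap Y_v\ne\emptyset$, then $u\in Y_v$ or $v\in Y_u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that there is an improving path from $r$ to $v$.
Let each vertex on it other than $r$ switch to its edge on the path.
The result is an arborescence which $v$ prefers, and no vertex prefers $A$ to it.
This contradiction proves (i).

Follow the edges of $A$ backward from $x\in Y_v$.
By (Y2), we stay in $Y_v$ until we meet $v$ or $r$, so (i) gives (ii).
If $x\ne v$, then $Y_x$ consists of descendants of $x$ and does not contain $v$.
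Hence (Y2) for $Y_v$ can be applied backward along every improving path to $x$, which gives (iii).
Finally, if $x\in Y_u\cap Y_v$, then $u$ and $v$ lie on the path in $A$ from $r$ to $x$.
By (ii), the later of the two is in the set of the earlier.
\end{proof}

The next proposition extends the dual certificates of \cite{kavitha,nt} to general $\lambda$.

\begin{prop}
\label{PROPchar}
An arborescence $A$ is $\lambda$-popular if and only if $r\notin Y_x$ and $L(x)\le\lambda w(x)$ for every $x\in V_G$.
\end{prop}
\begin{proof}
Assume the conditions, let $B$ be an arborescence, and suppose that $v$ prefers $B$ to $A$.
Since $r\notin Y_v$, some edge $B(x)$ enters $Y_v$.
We have $x\ne v$ by (Y1), and then $A(x)\succ_xB(x)$ by (Y2).
Charging $w(v)$ to such a vertex $x$, we obtain
\begin{align*}
\phi(B,A)\le\sum_{x\colon A(x)\succ_xB(x)}L(x)\le\lambda\,\phi(A,B).
\end{align*}

Conversely, let $A$ be $\lambda$-popular, so that Lemma \ref{LEMpareto} applies.
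Fix $x\in V_G$ and put $W_0=\{x\}$.
By (iii) and (iv), the vertices $v\ne x$ with $x\in Y_v$ can be ordered as $v_1,\dots,v_k$ so that the sets $W_i=Y_{v_i}$ satisfy $W_{i-1}\subseteq W_i\setminus\{v_i\}$.
Take an improving path from $x$ to $v_i$, and let $Q_i$ be its part starting at its last vertex in $W_{i-1}$.
All edges of $Q_i$ have their heads in $W_i\setminus W_{i-1}$.
Define $B$ by giving $x$ its root edge, giving each edge of $Q_1,\dots,Q_k$ to its head, and keeping $A$ elsewhere.

By induction on $i$, every vertex of $W_i$ is reachable from $r$ in $B$.
Indeed, this is clear on $Q_i$.
From any other vertex of $W_i\setminus W_{i-1}$, the edges of $A$ lead backward inside $W_i$ to $Q_i$ or $W_{i-1}$.
From a vertex outside $W_k$, they lead to $W_k$ or $r$.
Thus $B$ is an arborescence.
Each $v_i$ prefers $B$, and only $x$ can prefer $A$.
Hence $L(x)\le\phi(B,A)\le\lambda\,\phi(A,B)\le\lambda w(x)$.
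\end{proof}

In particular, the $\lambda$-popular branching problem belongs to NP.

\subsection{Weight assumption and safe edges}
\label{SECsafe}
This subsection is needed only for the algorithm.
Let $X\subseteq V_G$.
An edge with head $x\in X$ is \emph{shielded} in $X$ if it dominates every edge $(p,x)$ with $p\notin X$.
Its own tail is then in $X$, and it is shielded in every superset of $X$.

For integers $b\ge0$, we make three simultaneous definitions.
The parameter $b$ stands for a load imposed by the outer layers of a certificate.
\begin{itemize}
\item For $v\in V_G$, let $X_b(v)$ be the largest set $X\subseteq V_G$ containing $v$ in which $v$ reaches every vertex by edges of $S_{b+w(v)}(X)$.
\item An edge $e$ entering $v$ is \emph{$b$-admissible} if $b\le\lambda w(v)$ and every edge dominating $e$ has its tail in $X_b(v)$.
\item The set $S_b(X)$ of \emph{$b$-safe edges} consists of the $b$-admissible edges that are shielded in $X$.
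\end{itemize}
No edge is $b$-admissible for $b>\lambda w_{\max}$, and $X_b(v)$ refers only to a larger parameter.
The definitions therefore proceed by downward induction on $b$.
A largest set exists in the first item because the sets in question are closed under union.
The same induction shows the following \emph{monotonicity}: if $b\le c$, then $X_c(v)\subseteq X_b(v)$, and every $c$-admissible edge is $b$-admissible.

\begin{lemma}
\label{LEMnec}
For arbitrary weights, every edge of a $\lambda$-popular arborescence $A$ is $0$-admissible.
\end{lemma}
\begin{proof}
We show by induction on $|Y_v|$ that $A(v)$ is $L(v)$-admissible.
Let $x\in Y_v\setminus\{v\}$.
By Lemma \ref{LEMpareto}(iii), we have $|Y_x|<|Y_v|$, and $L(x)$ counts $v$ as well as every vertex counted by $L(v)$.
Thus $L(x)\ge L(v)+w(v)$.
By induction, monotonicity, and (Y2), the edge $A(x)$ belongs to $S_{L(v)+w(v)}(Y_v)$.
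Lemma \ref{LEMpareto}(ii) now gives $Y_v\subseteq X_{L(v)}(v)$.
The claim follows from (Y1) and $L(v)\le\lambda w(v)$.
\end{proof}

The weight assumption restricts how the sets $X_b(u)$ can be entered.

\begin{lemma}
\label{LEMentry}
Assume \eqref{EQnew}. Let $u\in V_G$, $b\ge0$, and $c\ge w_{\min}$.
\begin{enumerate}
\item[(i)] If $x\in X_b(u)\setminus\{u\}$, then $u\notin X_c(x)$.
\item[(ii)] Every $c$-admissible edge entering $X_b(u)$ has head $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Some $(b+w(u))$-admissible edge enters $x$, so $w(u)\le\lambda w(x)$.
If $u\in X_c(x)$, then in the same way $w_{\min}+w(x)\le c+w(x)\le\lambda w(u)$.
This violates \eqref{EQnew} with $t=x$ and a lightest vertex $s$.

(ii) In any counterexample, $b$ and $c$ are at most $\lambda w_{\max}$.
Choose one with $b+c$ maximum, and let $f$ be a $c$-admissible edge entering $X_b(u)$ at $x\ne u$.
Take a simple path from $u$ to $x$ in $S_{b+w(u)}(X_b(u))$, and let $(p,x)$ be its last edge.
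This edge is shielded, so it dominates $f$.
Since $f$ is $c$-admissible, $p\in X_c(x)$.
On the other hand, $u\notin X_c(x)$ by (i).
The subpath from $u$ to $p$ therefore enters $X_c(x)$ at a vertex other than $x$, by a $(b+w(u))$-admissible edge.
This is a counterexample with parameters $c$ and $b+w(u)$, contradicting the maximality of $b+c$.
\end{proof}

\section{Lower bound}
\label{SEChard}
We first explain what a $\lambda$-critical triple makes possible.
Let $x$ and $y$ be each other's first choice, with weights $\gamma$ and $\beta$.
If an arborescence enters the pair at $x$, then $y$ receives load $\gamma\le\lambda\beta$.
If it enters at $y$, then the pair can also belong to $Y_z$ for a vertex $z$ of weight $\alpha$, because $x$ receives load $\alpha+\beta\le\lambda\gamma$.
The pair can thus be used on the path from $r$ to $z$, or inside $Y_z$.
By Lemma \ref{LEMpareto}(ii), it cannot be used for both.
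We encode truth values by this choice.

\begin{theorem}
\label{THMhard}
Let $\lambda\ge1$, and let $(\alpha,\beta,\gamma)$ be a $\lambda$-critical triple of positive integers.
For partial order preferences, it is NP-hard to distinguish instances having a $\lambda$-popular branching from instances having no Pareto optimal branching.
This holds even if all in-degrees in $G$ are at most three, one vertex has weight $\min\{\alpha,\beta\}$, and every other vertex has weight $\beta$ or $\gamma$.
\end{theorem}

Decreasing $\alpha$ preserves \eqref{EQcritical}, so we assume $\alpha\le\beta$.

\subsection{Construction}
Satisfiability is NP-complete for formulas in which each clause has three literals and each variable occurs at most four times \cite{tovey}.
While some literal occurs and its negation does not, delete the clauses containing it, and then discard unused variables.
If no clause remains, the formula is satisfiable.
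We may thus assume that we have variables $\xi_1,\dots,\xi_N$ and clauses $C_1,\dots,C_k$, where $N,k\ge1$ and each of the $2N$ literals occurs between one and three times.

Create vertices $p_0,\dots,p_k$, a vertex $q_\ell$ for each literal $\ell$, and two vertices $x_{j\ell},y_{j\ell}$ for each $j$ and each $\ell\in C_j$.
Their incoming edges in $G$ are listed below by their tails; the vertex $z_0$ is defined shortly.
\begin{center}
\begin{tabular}{ll}
\hline
vertex & incoming edges and preferences\\
\hline
$p_0$ & none\\
$x_{j\ell}$ & $y_{j\ell}\succ p_{j-1}$\\
$y_{j\ell}$ & $x_{j\ell}\succ z_0$\\
$p_j$ \ $(j\ge1)$ & all $x_{j\ell}$ with $\ell\in C_j$, tied\\
$q_\ell$ & all $x_{j\ell}$ with $C_j\ni\ell$, tied\\
\hline
\end{tabular}
\end{center}

The remaining vertices form gadgets called \emph{forks}.
A fork with \emph{main input} $p$ and \emph{side inputs} $q^1,q^2$, which may be equal, consists of three new vertices: a \emph{center} $g$ and two \emph{arms} $g^1,g^2$.
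The center has two tied incoming edges, one from each arm.
The arm $g^i$ has three incoming edges, from $p$, $g$, and $q^i$.
The only relation among them is
\begin{align*}
(g,g^i)\succ_{g^i}(q^i,g^i).
\end{align*}
In particular, the edge from the main input is incomparable with both of the others.
We add the following forks.
\begin{center}
\begin{tabular}{llll}
\hline
fork & center & main input & side inputs\\
\hline
$H_1$ & $h_1$ & $p_k$ & $p_0,\ p_0$\\
$H_2$ & $h_2$ & $h_1$ & $p_0,\ p_0$\\
$Z_0$ & $z_0$ & $z_N$ & $h_2,\ h_2$\\
$Z_i$ \ $(1\le i\le N)$ & $z_i$ & $z_{i-1}$ & $q_{\xi_i},\ q_{\neg\xi_i}$\\
\hline
\end{tabular}
\end{center}
Finally, add an edge $(h_2,z_0)$, dominated by both edges from the arms of $Z_0$.
Every vertex of $Z_0$ now has an edge from $h_2$.
Put $U=Z_0\cup\dots\cup Z_N$.

Set $w(z_0)=\alpha$ and $w(x_{j\ell})=\gamma$, and give all other vertices weight $\beta$.
The graph has linear size and in-degrees at most three.

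\subsection{Correctness of the reduction}

\begin{lemma}
\label{LEMyes}
If the formula is satisfiable, then there is a $\lambda$-popular arborescence.
\end{lemma}
\begin{proof}
Fix a satisfying assignment and select one true literal in each clause.
Let $A$ consist of $(r,p_0)$ and the following edges.
\begin{itemize}
\item If $\ell$ is selected in $C_j$, take $(p_{j-1},x_{j\ell})$, $(x_{j\ell},y_{j\ell})$, and $(x_{j\ell},p_j)$. For every other $\ell\in C_j$, take $(z_0,y_{j\ell})$ and $(y_{j\ell},x_{j\ell})$.
\item For each $q_\ell$, take any of its incoming edges in $G$.
\item In $Z_0$, take $(h_2,z_0)$ and the edges from $z_0$ to both arms.
\item In every other fork, take the path from the main input through one arm and the center to the other arm. In $Z_i$, the first arm is the one whose side input corresponds to the false literal.
\end{itemize}
There is a path from $r$ through $p_0,\dots,p_k,h_1,h_2$ to $z_0$, and all other vertices are reached from this path.
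Thus $A$ is an arborescence.

If $A(v)$ is undominated, then $Y_v=\{v\}$.
The remaining vertices are $z_0$, the vertex $x_{j\ell}$ of each selected pair, and the vertex $y_{j\ell}$ of each unselected pair.
For the latter two kinds, $Y_v=\{x_{j\ell},y_{j\ell}\}$.
We claim that
\begin{align*}
Y_{z_0}\subseteq W:=U\cup\{q_\ell,x_{j\ell},y_{j\ell}\colon \ell\text{ is false},\ \ell\in C_j\}.
\end{align*}
It suffices to check (Y1) and (Y2) for $W$.
The edges dominating $A(z_0)$ come from the arms of $Z_0$.
For a vertex $v\in U\setminus\{z_0\}$, an edge from outside $U$ is dominated by $A(v)$ unless it is the side edge of a first arm, whose tail is $q_\ell$ with $\ell$ false.
All edges of $G$ entering such a $q_\ell$ come from $W$.
The pairs of a false literal are unselected, so the edges relevant to (Y2) come from $y_{j\ell}$ at $x_{j\ell}$, and from $x_{j\ell}$ and $z_0$ at $y_{j\ell}$.
This proves the claim, and hence no $Y_v$ contains $r$.

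A selected pair is disjoint from $W$, so its vertex $y_{j\ell}$ has load $\gamma\le\lambda\beta$ and its vertex $x_{j\ell}$ has load $0$.
In an unselected pair, $x_{j\ell}$ has load at most $\alpha+\beta\le\lambda\gamma$.
The load of $z_0$ is $0$.
Every other vertex has weight $\beta$ and load at most $\alpha\le\beta$.
By Proposition \ref{PROPchar}, $A$ is $\lambda$-popular.
\end{proof}

For the converse, fix a Pareto optimal arborescence $A$.
The weights play no role from here on.
Call a vertex $s$ \emph{content} if $A(s)$ is undominated, in which case $Y_s=\{s\}$.

\begin{lemma}
\label{LEMfork}
Let $F$ be a fork and $s\in V_G$.
\begin{enumerate}
\item[(i)] If $s\notin F$ and $Y_s$ meets $F$, then $Y_s$ contains the main input and at least one side input of $F$.
\item[(ii)] If $s\in F$ is not content, then $Y_s$ contains the main input of $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
The edges between the center and the arms, and the edges from the main input to the arms, are undominated.

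(i) Applying (Y2) to these edges shows that $Y_s$ contains $F$ and the main input.
Some edge of $A$ enters $F$, and its tail lies in $Y_s$.
The tail is not $r$ by Lemma \ref{LEMpareto}(i).
If it is a side input, we are done; this covers the extra edge $(h_2,z_0)$.
Otherwise, the edge goes from the main input to an arm.
It does not dominate the side edge of that arm, so (Y2) puts a side input in $Y_s$.

(ii) If $s$ is the center, then the edges from both arms dominate $A(s)$.
If $s$ is an arm, then the edge from the center dominates $A(s)$, so $Y_s$ contains the center and the other arm.
In both cases, $Y_s$ contains an arm different from $s$, and hence the main input.
\end{proof}

\begin{lemma}
\label{LEMlock}
All vertices of $H_1\cup H_2\cup Z_1\cup\dots\cup Z_N$ are content.
Moreover, $h_2\in Y_s$ only if $s=h_2$, and $Y_s$ meets $Z_0$ only if $s\in Z_0$.
\end{lemma}
\begin{proof}
The only edge entering $p_0$ is its root edge.
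Thus $Y_{p_0}=\{p_0\}$, and no other $Y_s$ contains $p_0$ by (Y2) and Lemma \ref{LEMpareto}(i).
By Lemma \ref{LEMfork}(i), for $i=1,2$,
\begin{align}
\label{EQanchor}
Y_s\cap H_i\ne\emptyset\quad\text{implies}\quad s\in H_i.
\end{align}
If $s\in H_2$ is not content, then $h_1\in Y_s$ by Lemma \ref{LEMfork}(ii), contrary to \eqref{EQanchor}.
If $s\in H_1$ is not content, then $p_k\in Y_s$, and Lemma \ref{LEMpareto}(ii) gives a path from $s$ to $p_k$ inside $Y_s$.
Every edge leaving $H_1$ enters $H_2$, so this again contradicts \eqref{EQanchor}.
Hence all vertices of $H_1\cup H_2$ are content, and by \eqref{EQanchor} the only set $Y_s$ containing $h_2$ is $Y_{h_2}=\{h_2\}$.
The statement about $Z_0$ now follows from Lemma \ref{LEMfork}(i).

Finally, suppose that $s\in Z_i$ with $i\ge1$ is not content.
Lemma \ref{LEMfork}(ii) gives $z_{i-1}\in Y_s$, and repeated use of Lemma \ref{LEMfork}(i) gives $z_0\in Y_s$.
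We have just excluded this.
\end{proof}

\begin{lemma}
\label{LEMno}
If a Pareto optimal arborescence $A$ exists, then the formula is satisfiable.
\end{lemma}
\begin{proof}
Let $P$ be a path in $A$ from $r$ to a vertex $s\in U$ that contains no other vertex of $U$.
Every edge entering $U$ is dominated, so $s$ is not content.
By Lemma \ref{LEMlock}, $s\in Z_0$.
Applying Lemma \ref{LEMfork}(ii) to $Z_0$ and then Lemma \ref{LEMfork}(i) to $Z_N,\dots,Z_1$, we obtain
\begin{align}
\label{EQcover}
Y_s\cap\{q_{\xi_i},q_{\neg\xi_i}\}\ne\emptyset\qquad(i=1,\dots,N).
\end{align}

We now trace $P$ backward.
Since $h_2\notin Y_s$, property (Y1) shows that $A(s)$ is not the root edge, and so $A(s)=(h_2,s)$.
The vertices of $H_1\cup H_2$ are content, so $P$ enters these forks only from their main inputs.
Hence $P$ contains $p_k$.

Next, no vertex $y_{j\ell}$, $x_{j\ell}$, or $p_j$ with $j\ge1$ uses its root edge.
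For $t=y_{j\ell}$, this would give $z_0\in Y_t$, contrary to Lemma \ref{LEMlock}.
For $t=x_{j\ell}$ it would give $p_{j-1}\in Y_t$, and for $t=p_j$ it would give $x_{j\ell}\in Y_t$ for $\ell\in C_j$.
In either case, Lemmas \ref{LEMpareto}(ii) and \ref{LEMlock} yield a path avoiding $Z_0$ from $t$ to an earlier set in the sequence
\begin{align*}
\{p_0\},\ \{x_{1\ell},y_{1\ell}\colon\ell\in C_1\},\ \{p_1\},\ \dots,\ \{x_{k\ell},y_{k\ell}\colon\ell\in C_k\},\ \{p_k\}.
\end{align*}
There is no such path, since no edge goes backward in the sequence and all edges of $G$ entering its union come from $z_0$.

Suppose that $P$ contains $p_j$ with $j\ge1$.
Its predecessor is $x_{j\ell}$ for some $\ell\in C_j$, which we denote by $\ell_j$.
The predecessor of $x_{j\ell}$ is not $y_{j\ell}$, because that of $y_{j\ell}$ would then be $x_{j\ell}$ or $z_0$, and neither can appear earlier on $P$.
It is therefore $p_{j-1}$.
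By induction, $P$ contains a vertex $x_{j\ell_j}$ for every $j$.

These vertices are proper ancestors of $s$, so they are not in $Y_s$ by Lemma \ref{LEMpareto}(ii).
The edge $(x_{j\ell_j},q_{\ell_j})$ is undominated, and thus $q_{\ell_j}\notin Y_s$ by (Y2).
By \eqref{EQcover}, no two of $\ell_1,\dots,\ell_k$ are complementary.
Making all of them true satisfies the formula.
\end{proof}

Lemmas \ref{LEMyes} and \ref{LEMno} prove Theorem \ref{THMhard}.
Pareto optimality can be checked in polynomial time, since by Proposition \ref{PROPchar} it is equivalent to $r\notin Y_v$ for all $v$.
The triple $(1,1,1)$ thus gives the following for the unweighted model of \cite{kavitha}.

\begin{cor}
With equal weights and partial order preferences, deciding whether a Pareto optimal branching exists is NP-complete.
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a branching of finite unpopularity factor in every such instance that has a $2$-popular branching.
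\end{cor}

\section{Approximately popular branching algorithm}
\label{SECalg}
We now show that $\lambda$-critical triples are the only source of hardness.
Assume \eqref{EQnew} throughout this section.
The algorithm computes the admissible edges and the sets $X_b(v)$, as explained in Lemma \ref{LEMtime}.
It then calls $\textsc{Expand}(r,V,0)$ and returns the chosen edges $A(x)$.

\begin{algorithm}
\caption{$\textsc{Expand}(v,X,c)$}
\begin{algorithmic}[1]
\STATE let $S$ be the set of $0$-admissible edges if $v=r$, and $S_c(X)$ otherwise
\STATE $R:=\{v\}$
\WHILE{$R\ne X$}
\IF{no edge of $S$ goes from $R$ to $X\setminus R$}
\STATE stop and report that no $\lambda$-popular arborescence exists
\ENDIF
\STATE choose $(p,x)\in S$ with $p\in R$ and $x\in X\setminus R$
\STATE $A(x):=(p,x)$ and $b(x):=c$
\STATE call $\textsc{Expand}(x,X_c(x),c+w(x))$
\STATE $R:=R\cup X_c(x)$
\ENDWHILE
\end{algorithmic}
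\end{algorithm}

The choice of $(p,x)$ is arbitrary.
The next lemma shows that it never conflicts with earlier choices.

\begin{lemma}
\label{LEMdisjoint}
Whenever an edge $(p,x)$ is chosen, $X_c(x)\subseteq X\setminus R$.
\end{lemma}
\begin{proof}
We first show that $X_c(x)\subseteq X\setminus\{v\}$.
This is trivial for $v=r$.
Otherwise, $X=X_b(v)$ and $c=b+w(v)$, where $b=b(v)$.
By monotonicity, $v$ reaches all of $X'=X\cup X_c(x)$ by edges of $S_c(X')$, so $X'=X$ by maximality.
Lemma \ref{LEMentry}(i) gives $v\notin X_c(x)$.

Let $x_1,\dots,x_k$ be the vertices chosen earlier in the same call, so that $R=\{v\}\cup X_c(x_1)\cup\dots\cup X_c(x_k)$.
Inside $R$, the vertex $v$ reaches every vertex using the edges $A(x_i)$ and the $(c+w(x_i))$-safe edges in the sets $X_c(x_i)$.
Suppose that $R$ meets $X_c(x)$.
Since $v\notin X_c(x)$, one of these edges enters $X_c(x)$.
Its head is in $R$, and so differs from $x$.
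By Lemma \ref{LEMentry}(ii), the edge must be $A(x_i)$ for some $i$.

Take a simple path from $x$ to $x_i$ in $S_{c+w(x)}(X_c(x))$, with last edge $(p',x_i)$.
This edge is shielded in $X_c(x)$ and so dominates $A(x_i)$.
As $A(x_i)$ is $c$-admissible, $p'\in X_c(x_i)$.
However, $x\notin X_c(x_i)$ because $x\notin R$.
Thus the subpath from $x$ to $p'$ enters $X_c(x_i)$ at a vertex other than $x_i$, by a $(c+w(x))$-admissible edge.
This contradicts Lemma \ref{LEMentry}(ii).
\end{proof}

\begin{lemma}
\label{LEMcorrect}
The algorithm returns a $\lambda$-popular arborescence or correctly reports that none exists.
\end{lemma}
\begin{proof}
By Lemma \ref{LEMdisjoint}, each vertex is chosen at most once, so the algorithm terminates.
In a call with $v\ne r$, the vertex $v$ reaches all of $X$ by edges of $S$.
Hence only the initial call can report failure.
In that case, the $0$-admissible edges contain no arborescence, and the report is correct by Lemma \ref{LEMnec}.

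Otherwise, each call partitions $X\setminus\{v\}$ into the sets passed to its subcalls.
By induction, it constructs a $v$-arborescence on $X$, so $A$ is an arborescence.
For $v\in V_G$, put $X^v=X_{b(v)}(v)$.
This set satisfies (Y1) because $A(v)$ is $b(v)$-admissible.
It satisfies (Y2) because, for $x\in X^v\setminus\{v\}$, the edge $A(x)$ is shielded in a subset of $X^v$.
Thus $Y_v\subseteq X^v$, and in particular $r\notin Y_v$.
The vertices $v\ne x$ with $x\in X^v$ are exactly the vertices of $V_G$ whose calls are active when $x$ is chosen, and their weights sum to $b(x)$.
Therefore $L(x)\le b(x)\le\lambda w(x)$, and Proposition \ref{PROPchar} applies.
\end{proof}

The parameter $b$ can take exponentially many values, so the definitions in Section \ref{SECsafe} cannot be evaluated one value at a time.
Let $\tau(e)$ be the largest $b$ for which $e$ is $b$-admissible, and let $\tau(e)=-1$ if there is none.
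Put $\rho=w_{\max}/w_{\min}$.
We count arithmetic operations and comparisons of two edges as unit steps.

\begin{lemma}
\label{LEMtime}
In $O(mn^2\min\{m,1+\log\rho\})$ time, one can compute $\tau$, together with labels from which any set $X_b(v)$ can be read in $O(n)$ time.
\end{lemma}
\begin{proof}
For $\sigma\colon E\to\mathbb{Z}$ and $c\ge0$, let $T^\sigma(v,c)$ be the largest set $X\subseteq V_G$ containing $v$ in which $v$ reaches every vertex by edges $e$ that are shielded in $X$ and have $\sigma(e)\ge c$.
Then $X_b(v)=T^\tau(v,b+w(v))$.

Fix $\sigma$ and $v$.
Start with $X=V_G$ and $\theta=-1$, and repeat the following until $X=\{v\}$.
For each $x\in X\setminus\{v\}$, find the largest $c\ge0$ such that $v$ reaches $x$ by edges shielded in $X$ with $\sigma\ge c$, taking $-1$ if there is none.
Choose $x$ with the smallest such value, and increase $\theta$ to this value if it is larger than $\theta$.
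Set $\theta_v(x)=\theta$ and delete $x$ from $X$.
We claim that
\begin{align*}
T^\sigma(v,c)=\{v\}\cup\{x\colon\theta_v(x)\ge c\}\qquad(c\ge0).
\end{align*}
The first vertex of $T^\sigma(v,c)$ to be deleted has value at least $c$, which gives one inclusion.
When $\theta$ first becomes at least $c$, all vertices of the current $X\setminus\{v\}$ have value at least $c$.
Thus $X\subseteq T^\sigma(v,c)$ at that moment, which gives the other.

Once the edges are sorted by $\sigma$, the values in one step are found in $O(m)$ time by inserting edges in decreasing order and extending a search from $v$.
After deleting $x$, the shielded edges are updated in $O(m)$ time by comparing each edge $(x,u)$ with all edges entering $u$.
All labels for all $v$ thus take $O(mn^2)$ time.

For $e$ entering $v$, let $\Phi\sigma(e)$ be the largest integer $b\in[0,\lambda w(v)]$ such that $T^\sigma(v,b+w(v))$ contains the tails of all edges dominating $e$, or $-1$ if there is none.
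This can be read from the labels in $O(n)$ time.
The map $\Phi$ is monotone and $\Phi\tau=\tau$.
Hence $\sigma_0\equiv-1$ and $\sigma_k=\Phi\sigma_{k-1}$ form a nondecreasing sequence bounded by $\tau$.

Suppose that $\sigma_k(e)<\tau(e)$, where $k\ge1$ and $e$ enters $v$.
Then some edge $f$ satisfies $\sigma_{k-1}(f)<\tau(e)+w(v)\le\tau(f)$, since otherwise $T^{\sigma_{k-1}}(v,\tau(e)+w(v))$ would contain $X_{\tau(e)}(v)$.
Consequently, if $\sigma_k\ne\tau$, there are edges $e_0,\dots,e_k$ with heads $v_0,\dots,v_k$ such that
\begin{align*}
\tau(e_0)\ge0,\qquad \tau(e_{i+1})\ge\tau(e_i)+w(v_i)\ge(1+1/\lambda)\,\tau(e_i)\quad(0\le i<k).
\end{align*}
These edges are distinct, so $k<m$.
Moreover, $\tau(e_1)\ge w_{\min}$ and $\tau(e_k)\le\lambda w_{\max}$, while \eqref{EQnew} with $s=t=u$ gives $\lambda<2$.
Hence $k=O(1+\log\rho)$.
It therefore suffices to iterate $\Phi$ until nothing changes.
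\end{proof}

There are at most $n+1$ calls of \textsc{Expand}, each computing $S$ in $O(mn)$ time, and at most $n$ edges are chosen in total.
All loads and labels are integers of absolute value $O(w_{\max})$.
We obtain the following theorem, which completes the proof of Theorem \ref{THMmain}.

\begin{theorem}
\label{THMalg}
Let $\lambda\ge1$ be rational.
For partial order preferences and weights satisfying \eqref{EQnew}, one can find a $\lambda$-popular branching, or decide that none exists, in $O(mn^2\min\{m,1+\log\rho\})$ time, where $\rho=w_{\max}/w_{\min}$.
This applies to all weights when $\lambda=1$.
It applies, with running time $O(mn^2)$, to all weights satisfying \eqref{EQnt} when $\lambda<(1+\sqrt{17})/4$.
\end{theorem}

\section{Conclusion}
For partial order preferences, we have classified the $\lambda$-popular branching problem for every rational $\lambda\ge1$ and every set of allowed weights.
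Unless $\mathrm{P}=\mathrm{NP}$, the tractable sets are exactly those without a $\lambda$-critical triple.
For all other sets, even a branching of finite unpopularity factor is hard to find when a $\lambda$-popular one is promised to exist.

The lower bound uses intransitive indifference, which occurs only at the arms of the forks.
It therefore makes no claim about instances in which all preferences are total preorders.
It would be interesting to know whether the approximability of the unpopularity margin under partial orders also depends on the weights, and which condition replaces \eqref{EQnew} in the matroid model of \cite{ikmt}.

\begin{thebibliography}{99}
\bibitem{abraham} Abraham, D.J., Irving, R.W., Kavitha, T., Mehlhorn, K.: Popular matchings. SIAM Journal on Computing 37(4), 1030--1045, 2007.

\bibitem{chou} Chou, X., Dell'Amico, M., Jamal, J., Montemanni, R.: Precedence-constrained arborescences. arXiv:2208.02327, 2022.

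\bibitem{gmo} Gabow, H.N., Maheshwari, S.N., Osterweil, L.J.: On two problems in the generation of program test paths. IEEE Transactions on Software Engineering SE-2(3), 227--231, 1976.

\bibitem{gardenfors} G\"ardenfors, P.: Match making: Assignments based on bilateral preferences. Behavioral Science 20(3), 166--173, 1975.

\bibitem{ikmt} Iwamasa, Y., Kobayashi, Y., Mahara, R., Takazawa, K.: A matroid generalization of weighted popular matching: Characterization and algorithm. arXiv:2610.17744, 2026.

\bibitem{kavitha} Kavitha, T., Kir\'aly, T., Matuschke, J., Schlotter, I., Schmidt-Kraepelin, U.: Popular branchings and their dual certificates. Mathematical Programming 192, 567--595, 2022.

\bibitem{kmsy} Kavitha, T., Makino, K., Schlotter, I., Yokoi, Y.: Popular arborescences and their matroid generalization. ACM Transactions on Algorithms 21(2), Article 22, 2025.

\bibitem{kms} Kavitha, T., Matuschke, J., Schmidt-Kraepelin, U.: Condorcet dimension and Pareto optimality for matchings and beyond. arXiv:2602.16289, 2026.

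\bibitem{mccutchen} McCutchen, R.M.: The least-unpopularity-factor and least-unpopularity-margin criteria for matching problems with one-sided preferences. Proceedings of LATIN 2008, Lecture Notes in Computer Science 4957, 593--604, Springer, 2008.

\bibitem{mestre} Mestre, J.: Weighted popular matchings. ACM Transactions on Algorithms 10(1), 2:1--2:16, 2014.

\bibitem{nt} Natsui, K., Takazawa, K.: Finding popular branchings in vertex-weighted digraphs. arXiv:2110.03460, 2021.

\bibitem{tovey} Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Applied Mathematics 8(1), 85--89, 1984.
\end{thebibliography}
\end{document}
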